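# Reasoning about Lower Expectation with Few-Valued Gambles

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower expectation is characterized by three simple properties, which Halpern and Pucella turned into a complete axiomatization. The properties range over all gambles, even when the desired conclusion concerns only events. We ask how far they can be restricted to gambles with at most $k$ values. On spaces with at most $N$ worlds, the least $k$ for which they force the values on events to be a lower probability is $N^{1/2-o(1)}$. On every finite space they force these values to be within $O(1/k^2)$ of a lower probability, and this rate is optimal. In the Halpern–Pucella system, it follows that every valid likelihood formula in $n$ primitive propositions can be proved using gambles with $O(2^{n/2})$ values, and that some require $2^{n/2-O(\sqrt n)}$ values. To prove a valid likelihood inequality up to an error of $\varepsilon$ times the total size of its coefficients, $\Theta(\varepsilon^{-1/2})$ values are sufficient and, in the worst case, necessary.

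## 1 INTRODUCTION

Lower probabilities, the lower envelopes of sets of probability measures, are a standard representation of uncertainty. Their usual characterization is awkward, since it involves arbitrary multiple covers of one event by others [Anger and Lembcke 1985]. Lower expectations are easier to describe. They are the functions on gambles that are superadditive, positively affinely homogeneous, and monotone [Huber 1981; Walley 1991].

Halpern and Pucella [2002b; 2007] (HP below) build a complete axiom system $\mathbf{AX}^{lp}$ from these three properties. They point out how much simpler it is than their system for likelihood alone [Halpern and Pucella 2002a]. The simplicity comes from letting a proof about events pass through general gambles. For the other representations that HP consider, no such detour is needed. Restricted to indicator functions, the characteristic properties of expectation already define probability measures, belief functions, and possibility measures. How complicated must the gambles be in the case of lower probability?

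We measure a gamble by the number of values that it takes, and impose the three properties only on gambles with at most $k$ values. The values may be arbitrary reals. There are two main results, both for finite spaces.

- To force a lower probability on $N$ worlds, $k=O(\sqrt N)$ is sufficient, and $k\ge\sqrt N\,2^{-O(\sqrt{\log N})}$ is necessary. Below the second bound, there may be no probability measure at all that dominates the values on events.
- The largest possible distance from a lower probability, over spaces of all sizes, is $\Theta(1/k^2)$.

The first result determines the exponent, but leaves open a factor of $2^{O(\sqrt{\log N})}$. The second is tight up to a constant. Both carry over to proofs in $\mathbf{AX}^{lp}$, and so show how far HP's completeness theorem can be strengthened by restricting the gambles in the axioms.

To our knowledge, only the case $k=2$ has been studied before. There the properties say that a set function is superadditive and its conjugate is subadditive. It is classical that this does not force a lower probability [Huber 1981], and Papamarcou and Fine [1986] give examples that are not even dominated. Walley's [1991] $n$-coherence, developed by Pelessoni and Vicig [2016], limits the number of gambles that can be combined. We allow arbitrarily many, provided that the intermediate results stay simple. Quaeghebeur [2010] computes the constraints for coherence on a given finite set of gambles, and Škulj [2016] bounds the error in approximating a function that is already coherent. Our second result is closer in spirit to Kalton and Roberts' [1983] theorem that nearly additive set functions are close to additive ones, whatever the size of the space.

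Section 2 defines the restricted properties. Sections 3 and 4 treat exact and approximate characterization, and Section 5 applies the results to $\mathbf{AX}^{lp}$. The two longest proofs are in the appendix.

## 2 LOCAL LOWER EXPECTATIONS

Throughout, $W$ is a finite nonempty set of worlds, $k\ge2$, and logarithms are to base 2. A *gamble* is a function from $W$ to $\mathbb R$. It is *$k$-valued* if it takes at most $k$ values. We write $X_U$ for the indicator function of $U\subseteq W$, and $E_\mu$ for expectation with respect to a probability measure $\mu$. A *lower probability* is a function $\mathcal P_*(U)=\inf_{\mu\in\mathcal P}\mu(U)$, where $\mathcal P$ is a nonempty set of probability measures.

A *$k$-local lower expectation* is a real function $E$ on the $k$-valued gambles with the following properties.

**L1.** $E(aX+b)=aE(X)+b$ for $a\ge0$ and $b\in\mathbb R$.

**L2.** If $X\le Y$, then $E(X)\le E(Y)$.

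**L3.** $E(X+Y)\ge E(X)+E(Y)$ if $X$, $Y$, and $X+Y$ are $k$-valued.

Let $\nu_E(U)=E(X_U)$. Our upper bounds use only L1–L3. Our counterexamples satisfy a stronger property which, given L1, implies L2 and L3.

**L4.** $E(Z)\ge E(X)+E(Y)$ if $X$, $Y$, and $Z$ are $k$-valued and $Z\ge X+Y$.

A *cover* is an inequality
$$\lambda_1X_{A_1}+\cdots+\lambda_mX_{A_m}\le c+aX_A\qquad(\lambda_i,a\ge0)\tag{1}$$
that holds at every world. The next lemma is the standard duality behind characterizations of lower probability.

**Lemma 2.1:** *Let $A_1,\dots,A_m\subseteq W$, $x\in\mathbb R^m$, and $\delta\ge0$. Suppose that $\sum_i\lambda_i(x_i-\delta)\le c+ax_j$ for each $j$ and each cover (1) with $A=A_j$. Then there is a set $\mathcal P$ with $x_i-\delta\le\mathcal P_*(A_i)\le x_i$ for all $i$. It suffices to check finitely many covers, with integer coefficients that do not depend on $x$ or $\delta$.*

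**Proof:** By Farkas' lemma, the hypothesis for $j$ gives a probability measure $\mu_j$ with $\mu_j(A_j)\le x_j$ and $\mu_j(A_i)\ge x_i-\delta$ for all $i$. Take $\mathcal P=\{\mu_1,\dots,\mu_m\}$. For each $j$, the coefficient vectors of covers form a rational polyhedral cone, which has finitely many integer generators. ∎

## 3 EXACT CHARACTERIZATION

Let $\kappa(N)$ be the least $k$ such that $\nu_E$ is a lower probability for every $k$-local $E$ on at most $N$ worlds. Huber's theorem gives $\kappa(N)\le N$ for $N\ge2$. We can do better by adding up the events in a cover in a balanced way, using the familiar method of repeated halving.

We need Spencer's [1985] theorem, in the following form [Alon and Spencer 2008, Chapter 13]. Given $N$ subsets of a finite set of any size, the set can be split into two parts so that the two parts of each subset differ in size by $O(\sqrt N)$.

**Lemma 3.1:** *Let (1) be a cover with integer coefficients on $N$ worlds. Then $\sum_i\lambda_i\nu_E(A_i)\le c+a\nu_E(A)$ follows from finitely many instances of L1–L3 whose gambles take $O(\min(m,\sqrt N))$ values.*

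**Proof:** List each $A_i$ exactly $\lambda_i$ times. Append singletons until the indicator functions sum to exactly $Y=c+aX_A$. For a sublist $I$, let $S_I$ be the sum of its indicator functions.

Every sublist splits into $I'$ and $I''$ with $|S_{I'}-S_{I''}|\le D$ everywhere, where $D=O(\min(m,\sqrt N))$. Indeed, dividing the copies of each event evenly gives the bound $m+1$. Spencer's theorem, applied to the sets of list entries containing each world, gives $O(\sqrt N)$.

Split recursively. By induction, a sublist at depth $j$ satisfies $|S_I-2^{-j}Y|\le D$. Since $S_I$ is integer-valued and $Y$ is 2-valued, $S_I$ takes at most $4D+2$ values. Once $2^{-j}Y\le1$, all further sums lie between $0$ and $D+1$, and we can split arbitrarily down to single events.

Now apply L3 at each split and L1 at the root. The added singletons can be dropped, since $\nu_E\ge0$. ∎

Lemma 2.1, applied to the family of all events with $\delta=0$, gives the following.

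**Theorem 3.2:** $\kappa(N)=O(\sqrt N)$.

For a lower bound, it is not enough to find a cover whose partial sums take many values. A derivation may bring in an unrelated gamble $Z$, add events to it until it reaches $Z+c$, and then cancel $E(Z)$. The gambles $Z+S_I$ may have fewer values than the gambles $S_I$. Such auxiliary gambles can also be rescaled, combined, and reused without limit. The next result shows that none of this changes the exponent.

**Theorem 3.3:** *For every $k\ge2$, there are a finite space $W$, events $A_1,\dots,A_m$, and a $k$-local lower expectation $E$ satisfying L4, such that every world lies in exactly $m/2$ of the events but*
$$\nu_E(A_1)+\cdots+\nu_E(A_m)>m/2.$$
*In particular, no probability measure dominates $\nu_E$. Each of the following can be arranged, by separate examples:*

(a) $|W|\le k^2\,2^{O(\sqrt{\log k})}$;

(b) $m\le k\,2^{O(\sqrt{\log k})}$.

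The proof is in Sections A.1 and A.2. It constructs additive functions on certain families of gambles that share an auxiliary part, and then patches them into a single superadditive function.

**Corollary 3.4:** $\sqrt N\,2^{-O(\sqrt{\log N})}\le\kappa(N)\le O(\sqrt N)$.

## 4 APPROXIMATE CHARACTERIZATION

Theorem 3.3 says nothing about the size of the violation. Let $\delta(k)$ be the supremum, over all finite spaces and all $k$-local lower expectations $E$, of
$$\inf_{\mathcal P}\max_{U\subseteq W}|\nu_E(U)-\mathcal P_*(U)|.$$

**Theorem 4.1:** *For all $k\ge2$, we have $1/(64k^2)\le\delta(k)\le O(1/k^2)$.*

### 4.1 THE LOWER BOUND

Let $m\ge3$, and let $W$ consist of the vectors in $\{0,1\}^m$ with at most $m/2+2\sqrt m$ ones. By Chebyshev's inequality, $W$ contains at least $15/16$ of the cube. Let $\mu$ be uniform on $W$, and let $q=2^{m-3}$.

An *$i$-edge* is a pair $(w,w')$, where $w'$ is obtained from $w$ by changing coordinate $i$ from 0 to 1. The cube has $4q$ such edges, and at least $3q$ of them lie in $W$. Let $d_i(X)$ be the average of the $q$ smallest increments $X(w')-X(w)$ over the $i$-edges in $W$. As a minimum of linear functions, $d_i$ is superadditive and positively homogeneous. It ignores added constants, and it is nonnegative on gambles that are increasing in the coordinatewise order.

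We claim that an increasing $k$-valued gamble $X$ has $d_i(X)>0$ for at most $4k^2$ indices $i$. The argument is the usual one for influences of monotone functions [O'Donnell 2014]. Let $R(w)\in\{1,\dots,k\}$ be the rank of $X(w)$ among the values of $X$, and put $R=k$ outside $W$. Then $R$ is increasing on the cube. If $d_i(X)>0$, fewer than $q$ of the $i$-edges in $W$ have increment zero, so $R$ rises along more than half of all $i$-edges. The average of $R(w)(2w_i-1)$ over the cube is therefore at least $1/4$. By Bessel's inequality, the squares of these averages sum to at most the variance of $R$, which is at most $k^2/4$. This proves the claim.

Put $\varepsilon=1/(64k^2)$ and $E_0=E_\mu+\varepsilon\sum_id_i$. Let $X,Y,Z$ be increasing and $k$-valued, with $G=Z-X-Y\ge0$. Each world is the lower end of at most one $i$-edge, so
$$d_i(G)\ge-\frac1q\sum_{w\in W}G(w)\ge-8E_\mu(G).$$
Use $d_i(Z)\ge d_i(X)+d_i(Y)+d_i(G)$ for the at most $8k^2$ indices with $d_i(X)+d_i(Y)>0$, and $d_i(Z)\ge0$ for the rest. We get
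$$E_0(Z)-E_0(X)-E_0(Y)\ge(1-64k^2\varepsilon)E_\mu(G)=0.$$

For an arbitrary $k$-valued gamble $X$, let $X^-(w)=\min\{X(w'):w'\in W,\ w'\ge w\}$, and define $E(X)=E_0(X^-)$. The gamble $X^-$ is increasing and $k$-valued. The operation commutes with nonnegative scaling and with adding constants, and $Z\ge X+Y$ implies $Z^-\ge X^-+Y^-$. Thus $E$ satisfies L1 and L4.

Let $A_i=\{w\in W:w_i=1\}$. Then $\nu_E(A_i)=\mu(A_i)+\varepsilon$. The mean absolute deviation of $\sum_iw_i$ on the cube is at most $\sqrt m/2$, so
$$\sum_i\nu_E(A_i)\ge\frac m2-\sqrt m+\frac m{64k^2}.\tag{2}$$
Every lower probability on $W$ has $\sum_i\mathcal P_*(A_i)\le m/2+2\sqrt m$. Hence $\delta(k)\ge\varepsilon-3/\sqrt m$, and $m$ is arbitrary. ∎

### 4.2 THE UPPER BOUND

The idea is to sample events from a cover and average them, rounding upward to keep the number of values small. We write $\Pr$ and $\mathrm{Ex}$ for probability and expectation over these random choices. Each random object has finitely many outcomes and is defined independently of $E$.

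The first lemma, proved in Section A.3, controls the average outside a rare exceptional event.

**Lemma 4.2:** *There is an absolute constant $C\ge6$ such that the following holds whenever $K$ is a sufficiently large power of 4 and $k\ge CK$. Let $Y$ be 2-valued, and let $B$ be a random event with $\Pr(w\in B)=Y(w)$ for all $w$. Then there is a random event $B'$, with $\Pr(w\in B')\le K^{-8}$ for all $w$, such that every $k$-local $E$ satisfies*
$$\mathrm{Ex}\,\nu_E(B)\le\mathrm{Ex}\,E(Y+CX_{B'})+C/K^2.$$

The second lemma removes the exceptional event, at a cost that does not depend on $|W|$.

**Lemma 4.3:** *Let $E$ be $k$-local with $k\ge6$, let $Y$ be 2-valued, and let $C\ge0$. If $t\ge3$ is an integer and $\Pr(w\in B)\le t^{-4}$ for all $w$, then $\mathrm{Ex}\,E(Y+CX_B)\le E(Y)+3C/t$.*

**Proof:** Take independent copies $B_1,\dots,B_t$ of $B$. Let $B^*$ consist of the worlds in at least two of them. Then $\Pr(w\in B^*)\le\binom t2t^{-8}\le(2t)^{-4}$.

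A world lies in none, one, or all of $B_1\cup B^*,\dots,B_j\cup B^*$. So the partial sums of the gambles $Y+CX_{B_i\cup B^*}$ are 6-valued, and their total is at most $t(Y+CX_{B^*})+C$. By L1–L3,
$$\mathrm{Ex}\,E(Y+CX_B)\le\mathrm{Ex}\,E(Y+CX_{B^*})+C/t.$$
Repeat with $2t,4t,\dots$, at a total cost of at most $2C/t$. Since $W$ is finite, after finitely many rounds the remaining event is nonempty with probability at most $1/t$. Dropping it costs at most $C/t$. ∎

To finish the proof of Theorem 4.1, we may assume that $k$ is large, since $\delta(k)\le1$. Let $K$ be the largest power of 4 with $CK\le k$. We check the hypothesis of Lemma 2.1 for $x_i=\nu_E(A_i)$ and $\delta=4C/K^2$.

If all the $\lambda_i$ vanish, it follows from L1 and L2. Otherwise, normalize so that $\sum_i\lambda_i=1$, and put $Y=\min(1,c+aX_A)$. Choose $A_i$ with probability $\lambda_i$. By (1), we can enlarge the result at random to an event $B$ with $\Pr(w\in B)=Y(w)$. Lemmas 4.2 and 4.3, with $t=K^2$, give
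$$\sum_i\lambda_i\nu_E(A_i)\le\mathrm{Ex}\,\nu_E(B)\le E(Y)+\delta\le c+a\nu_E(A)+\delta.$$
This proves the theorem. For each cover, the argument uses only finitely many instances of L1–L3. ∎

## 5 THE WIDTH OF PROOFS

In HP's logic, a *propositional gamble* $\gamma$ is a real linear combination of propositional formulas. Formulas are Boolean combinations of linear inequalities in terms $e(\gamma)$, where $e$ denotes lower expectation with respect to a set of probability measures. A *likelihood formula* applies $e$ only to propositional formulas. The system $\mathbf{AX}^{lp}$ consists of propositional reasoning (Taut, MP), all valid reasoning about linear inequalities (Ineq), monotonicity (E5), superadditivity (E6), and positive affine homogeneity (E7, E8).

The *width* of a proof is the largest number of values, over all truth assignments, taken by a gamble $\gamma$ such that $e(\gamma)$ occurs in the proof. Proofs may have any length and may use additional primitive propositions.

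**Theorem 5.1:**

(a) *Every valid likelihood formula with at most $m$ terms and at most $n$ primitive propositions has a proof of width $O(\min(m,2^{n/2}))$.*

(b) *Some valid likelihood formula with at most $n$ primitive propositions requires width $2^{n/2-O(\sqrt n)}$.*

(c) *Some valid likelihood formula with at most $m$ terms requires width $m\,2^{-O(\sqrt{\log m})}$.*

**Proof:** For (a), let $W$ be the set of $2^n$ truth assignments, and let $A_1,\dots,A_m$ be the events named in the formula $f$. Every gamble on $W$ is a propositional gamble, and E5 makes equal gambles interchangeable. So each instance of L1–L3 on $k$-valued gambles has a proof of width at most $k$. By Lemma 3.1, the finitely many inequalities of Lemma 2.1, with $\delta=0$, have proofs of the required width. Every real solution of these inequalities is a vector of lower probabilities, and so satisfies $f$. Hence $f$ follows by Ineq, Taut, and MP.

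For (b) and (c), take $W$, $A_i$, and $E$ from Theorem 3.3(a) and (b), respectively. Map the truth assignments to $\lceil\log|W|\rceil$ primitive propositions onto $W$, and let $\varphi_i$ define the preimage of $A_i$. Every assignment satisfies exactly $m/2$ of the $\varphi_i$, so
$$e(\varphi_1)+\cdots+e(\varphi_m)\le m/2\tag{3}$$
is valid. Associate with each world an assignment that maps to it, making all other primitive propositions false. Interpret $e$ by $E$. Every line of a proof of width at most $k$ is then true, while (3) is false. Choosing $k$ as large as the bound on $n$ or $m$ allows gives the result. ∎

If a small error is acceptable, the dependence on the size of the formula disappears.

**Theorem 5.2:** *Let $0<\varepsilon<1$. If the likelihood inequality $\sum_ia_ie(\varphi_i)\ge b$ is valid, then*
$$\sum_ia_ie(\varphi_i)\ge b-\varepsilon\sum_i|a_i|$$
*has a proof of width $O(\varepsilon^{-1/2})$. In the worst case, width $\Omega(\varepsilon^{-1/2})$ is necessary.*

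**Proof:** Argue as in Theorem 5.1(a), using Section 4.2 in place of Lemma 3.1. Width $O(\varepsilon^{-1/2})$ suffices to prove the inequalities of Lemma 2.1 with $\delta=\varepsilon$. These place the values $e(\varphi_i)$ within $\varepsilon$ of a vector of lower probabilities, so they imply the weakened inequality.

For necessity, let $2\le k<1/(8\sqrt\varepsilon)$, and encode the example of Section 4.1 as above. The inequality $\sum_ie(\varphi_i)\le m/2+2\sqrt m$ is valid. For large $m$, (2) shows that $E$ violates it by more than $\varepsilon m$. ∎

## APPENDIX: PROOFS

### A.1 CONSTRUCTING THE EXPECTATION IN THEOREM 3.3

For even $m$, let $S_m=\{w\in\{-1,1\}^m:\sum_iw_i=0\}$. We take $W\subseteq S_m$ and $A_i=\{w\in W:w_i=1\}$.

Let $H$ be the space of gambles modulo constants, with a Euclidean norm. Each partition of $W$ into at most $k$ cells determines the subspace of gambles that are constant on its cells. Let $\mathcal L$ be this finite family of subspaces of $H$, and let $\mathcal S$ be its union. Define $\Lambda:\mathbb R^m\to H$ by letting $\Lambda(x)$ be the class of $w\mapsto\langle x,w\rangle$, and put $V=\Lambda(\mathbb R^m)$. The all-ones vector $\mathbf1$ satisfies $\Lambda(\mathbf1)=0$.

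Write $|x|$ for the number of nonzero coordinates of $x\in\mathbb R^m$. Say that $x$ is *within $s$ of* $T$ if $|x-t|\le s$ for some $t\in T$. A sequence of vectors $x_1,\dots,x_r$ is *$s$-separated* if no $x_j$ is within $s$ of $\mathrm{span}(\mathbf1,x_1,\dots,x_{j-1})$. For positive integers $r$ and $s$, call $W$ *$(r,s)$-generic* if it has the following properties.

**G1.** $\ker\Lambda=\mathbb R\mathbf1$.

**G2.** There are no $L_0\in\mathcal L$ and $s$-separated $x_1,\dots,x_r$ with $\Lambda(x_j)\in\mathcal S+L_0$ for all $j$.

**Proposition A.1:** *If $W\subseteq S_m$ is $(r,s)$-generic and $m=2^{r+2}rs$, then some $E$ satisfying L1 and L4 has $\sum_i\nu_E(A_i)>m/2$.*

Assume these hypotheses, and put $\sigma=2rs$. The proof needs two more definitions.

A *frame* is a $\sigma$-separated sequence $t_1,\dots,t_j$, with $0\le j<r$, whose span $T$ satisfies $|\mathbf1-t|\ge m/2^j$ for all $t\in T$. Since $m/2^j>3\sigma$, no nonzero multiple of $\mathbf1$ is within $3\sigma$ of $T$. So if $x,y,z$ are within $\sigma$ of $T$ and $\Lambda(x)+\Lambda(y)=\Lambda(z)$, then G1 gives $x+y=z$. We can therefore define
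$$V_T=\{\Lambda(x):x\text{ is within }\sigma\text{ of }T\},\qquad\theta_T(\Lambda(x))=\langle x,\mathbf1\rangle\ \text{ for such }x.$$
The function $\theta_T$ is *locally linear*: it commutes with real scalars, and it is additive whenever both summands and their sum are in its domain. Extending the frame extends $\theta_T$.

A *flag* $\mathcal F$ is a chain of subspaces $V=F_0\subset\cdots\subset F_d$ of $H$, where $d\ge0$, such that $F_d\subseteq L+V$ for some $L\in\mathcal L$. Put $\mathcal L_j=\{L\in\mathcal L:F_j\subseteq L+V\}$, and define
$$D(\mathcal F)=\bigcup_{j\le d}\ \bigcup_{L\in\mathcal L_j}(L\cap F_j),\qquad B(\mathcal F)=D(\mathcal F)\cup\bigcup_{L\in\mathcal L_d}L,$$
$$\Delta(\mathcal F)=V\cap\{X-X':X,X'\in D(\mathcal F)\}.$$
For the trivial flag, with $d=0$, we have $D(\mathcal F)=\mathcal S\cap V$ and $B(\mathcal F)=\mathcal S$.

**Lemma A.2:** *A frame whose members $\Lambda$ maps into $\Delta(\mathcal F)$ extends to another such frame with $\Delta(\mathcal F)\subseteq V_T$.*

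**Proof:** We first show that no $\sigma$-separated sequence $x_1,\dots,x_r$ is mapped into $\Delta(\mathcal F)$. Fix $L_0\in\mathcal L_d$, and let $\Gamma=\Lambda^{-1}(\mathcal S+L_0)$. By G2, a maximal $s$-separated sequence in $\Gamma$ has fewer than $r$ members. So all of $\Gamma$ is within $s$ of a subspace $T_0\ni\mathbf1$ of dimension at most $r$.

Suppose that $\Lambda(x)=X-X'$ with $X,X'\in D(\mathcal F)$. Write $X=X_0+\Lambda(y)$ with $X_0\in L_0$. Both $y$ and $y-x$ are in $\Gamma$, so $x$ is within $2s$ of $T_0$. Thus each $x_j$ differs in at most $2s$ coordinates from some $y_j\in T_0$. By dimension, some $y_j$ is in $\mathrm{span}(\mathbf1,y_1,\dots,y_{j-1})$. Then $x_j$ is within $2rs=\sigma$ of $\mathrm{span}(\mathbf1,x_1,\dots,x_{j-1})$, so the sequence is not $\sigma$-separated.

Now take a frame of length $j$ as in the statement, and suppose that $\Lambda(x)\in\Delta(\mathcal F)\setminus V_T$. For any real $c$, appending $x-c\mathbf1$ preserves $\sigma$-separation. Hence $j+1<r$, and it remains to choose $c$ so that the result is a frame.

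Call a real $\gamma$ *close* if $|x-\gamma\mathbf1-t|<m/2^{j+1}$ for some $t\in T$. There is at most one close number, since two would give $|\mathbf1-t|<m/2^j$ for some $t\in T$. Let $c$ be that number, or 0 if there is none. If $|\mathbf1-t-a(x-c\mathbf1)|<m/2^{j+1}$ for some $t\in T$, then $a\ne0$ and $c+1/a$ is close, which is impossible. So we have a longer frame. The process stops after fewer than $r$ steps. ∎

Call $\psi:D(\mathcal F)\to\mathbb R$ *admissible* if it is locally linear and, for some frame as in the conclusion of Lemma A.2,
$$\psi(X)-\psi(X')=\theta_T(X-X')\quad\text{whenever }X,X'\in D(\mathcal F)\text{ and }X-X'\in V.\tag{4}$$

**Lemma A.3:** *If the flag $\mathcal F'$ is obtained by appending a subspace $F'$ to $\mathcal F$, then every admissible $\psi$ on $D(\mathcal F)$ extends to an admissible function on $D(\mathcal F')$.*

**Proof:** Since $\Delta(\mathcal F)\subseteq\Delta(\mathcal F')$, Lemma A.2 extends the frame for $\psi$ to a frame for $\mathcal F'$, with span $T'$. Choose $L_0\in\mathcal L$ with $F'\subseteq L_0+V$. Then $F'=(L_0\cap F')+V$, so there is a linear projection $P$ of $F'$ with kernel $V$ and range in $L_0\cap F'$.

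The function $\psi$ is linear on $L_0\cap F_d$. Extend this restriction to a linear function $\psi_0$ on $L_0\cap F'$. For $X\in D(\mathcal F')$, we have $X-PX\in\Delta(\mathcal F')$, so we can put
$$\psi'(X)=\psi_0(PX)+\theta_{T'}(X-PX).$$
This function is locally linear. It satisfies (4) with $T'$, because $X-X'\in V$ implies $PX=PX'$. Finally, if $X\in D(\mathcal F)$, then $PX\in L_0\cap F_d$, so (4) for $\psi$ gives $\psi'(X)=\psi(X)$. ∎

Call a function $\Psi$ on a finite union of subspaces *good* if it is positively homogeneous, Lipschitz, and superadditive whenever both summands and their sum are in its domain. In the rest of this subsection, $C$ denotes constants that may depend on all the objects chosen so far.

Every linear map $M$ on a finite-dimensional space satisfies $\mathrm{dist}(z,\ker M)\le C\|Mz\|$. Applying this to $(X,Y)\mapsto X-Y$ on products of two subspaces shows that a locally linear function on a finite union of subspaces is Lipschitz, and hence good. Applying it to $(X,Y,Z)\mapsto Z-X-Y$ shows that a good function satisfies
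$$\Psi(Z)\ge\Psi(X)+\Psi(Y)-C\|Z-X-Y\|\tag{5}$$
throughout its domain. Also, $X\mapsto\inf_Y(\Psi(Y)+C\|X-Y\|)$ extends a good function to a positively homogeneous Lipschitz function on $H$.

The next proof patches functions by taking a minimum, much as Richberg [1968] does with maxima. Its induction on dimension resembles that in the perceptron cycling theorem [Block and Levin 1970].

**Lemma A.4:** *Every admissible $\psi$ on $D(\mathcal F)$ extends to a good function on $B(\mathcal F)$.*

**Proof:** We use downward induction on $\dim F_d$. Write $B=B(\mathcal F)$ and $D=D(\mathcal F)$, and let $u$ be the orthogonal projection onto $F_d^\perp$. Then $u$ vanishes on $D$. Since $L\cap F_d\subseteq D$ for $L\in\mathcal L_d$,
$$\mathrm{dist}(X,D)\le C\|u(X)\|\quad\text{for }X\in B.\tag{6}$$
If $u$ vanishes on $B$, then $B=D$ and $\psi$ itself is good.

Otherwise, let $\Sigma$ be the compact set of unit vectors in $u(B)$. For $a\in\Sigma$, appending $F_d+\mathbb Ra$ to $\mathcal F$ gives a flag $\mathcal F_a$. The set $B_a=B(\mathcal F_a)$ contains $D$ and every $L\in\mathcal L_d$ with $a\in u(L)$. By Lemma A.3 and the induction hypothesis, $\psi$ extends to a good function on $B_a$. Extend it further to a positively homogeneous Lipschitz function $\Psi_a$ on $H$.

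The finitely many subspaces $u(L)$ that miss $a$ are at positive distance from it. So there is an angle $0<\alpha_a<\pi/3$ such that, for $X\in B$,
$$X\in B_a\quad\text{if }u(X)=0\text{ or }\angle(u(X),a)<3\alpha_a.\tag{7}$$
Choose a finite $\Sigma_0\subseteq\Sigma$ such that each member of $\Sigma$ is within angle $\alpha_a$ of some $a\in\Sigma_0$. The functions $\Psi_a$ agree on $D$, so (6) gives $|\Psi_a(X)-\Psi_{a'}(X)|\le C\|u(X)\|$ for $X\in B$ and $a,a'\in\Sigma_0$. Define
$$G_a(X)=\Psi_a(X)+M\big(\|u(X)\|\cos\alpha_a-\langle a,u(X)\rangle\big),\qquad G=\min_{a\in\Sigma_0}G_a.$$

Suppose that $Z\in B$ and $u(Z)\ne0$. The expression in parentheses is nonpositive at $Z$ for some $a$. It is at least $(\cos\alpha_a-\cos2\alpha_a)\|u(Z)\|$ if $\angle(u(Z),a)\ge2\alpha_a$. So for a large enough constant $M$, every $a$ attaining the minimum at $Z$ has $\angle(u(Z),a)<2\alpha_a$.

Now let $X$, $Y$, and $Z=X+Y$ be in $B$, and let $a$ attain the minimum at $Z$. By (7), $Z\in B_a$. Put
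$$g=\|u(X)\|+\|u(Y)\|-\|u(Z)\|\ge0.$$
We claim that $\mathrm{dist}(X,B_a)\le Cg$. Suppose that $X\notin B_a$. If $u(Z)=0$, then $g\ge\|u(X)\|$. Otherwise, (7) shows that the angle between $u(X)$ and $u(Z)$ is at least $\alpha_a$. Projecting $u(X)+u(Y)$ onto $u(Z)$ then gives $g\ge(1-\cos\alpha_a)\|u(X)\|$. In both cases, the claim follows from (6). The same bound holds for $Y$.

Apply (5) to $Z$ and to the points of $B_a$ nearest to $X$ and $Y$. Since $\Psi_a$ is Lipschitz, we get $\Psi_a(Z)\ge\Psi_a(X)+\Psi_a(Y)-Cg$. Hence, for a constant $R$ independent of $X$ and $Y$,
$$G(Z)=G_a(Z)\ge G_a(X)+G_a(Y)-Rg\ge G(X)+G(Y)-Rg.$$
Therefore $\Psi(X)=G(X)-R\|u(X)\|$ is good on $B$. It equals $\psi$ on $D$. ∎

**Proof of Proposition A.1:** Apply Lemma A.2 to the trivial flag and the empty frame. The restriction of the resulting $\theta_T$ to $\mathcal S\cap V$ is admissible, so it extends to a good function $\Psi$ on $\mathcal S$. The class of $X_{A_i}$ is $\Lambda(x)$, where $x$ is half the $i$th unit vector. Since $|x|=1\le\sigma$, we have $\Psi(X_{A_i})=1/2$.

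Let $\mu$ be uniform on $W$, and put $E=E_\mu+\varepsilon\Psi$. Then L1 holds. If $Z\ge X+Y$, then $\|Z-X-Y\|\le CE_\mu(Z-X-Y)$, so (5) gives L4 for small enough $\varepsilon>0$. Finally, $\sum_i\nu_E(A_i)=m/2+\varepsilon m/2$. ∎

### A.2 CONSTRUCTING THE SPACES IN THEOREM 3.3

It remains to find generic spaces. Given $x_1,\dots,x_r\in\mathbb R^m$ and reals $y_{jp},z_{jq}$, where $j\le r$ and $p,q\le k$, let
$$Q=\{w\in S_m:\exists p\ \forall j\ \exists q\ \ \langle x_j,w\rangle=y_{jp}+z_{jq}\}.$$
Call $Q$ an *obstruction* if $x_1,\dots,x_r$ is $s$-separated. If G2 fails, then $W$ is contained in an obstruction, where $p$ indexes the cells of the partition defining $L_0$. On $Q$, the tuple $(\langle x_j,w\rangle)_{j\le r}$ takes at most $k^{r+1}$ values.

Property G1 holds if, for each $i<m$, $W$ contains two worlds that differ exactly in coordinates $i$ and $i+1$. This takes at most $2m$ worlds.

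If $x_1,\dots,x_r$ is $s$-separated and $m>s$, then every nontrivial combination of $\mathbf1,x_1,\dots,x_r$ has more than $s$ nonzero coordinates. Thus:

$(*)$ The matrix with rows $\mathbf1,x_1,\dots,x_r$ still has rank $r+1$ after any $s$ columns are deleted.

**Proof of Theorem 3.3(a):** Put
$$d=\lceil\sqrt{\log k}\,\rceil+3,\quad r=d-1,\quad b=4^dk^2,\quad s=bd,\quad m=2^{r+2}rs.$$
Consider an obstruction $Q$. By $(*)$, the columns $v_1,\dots,v_m$ of its matrix include $b$ disjoint bases $I_1,\dots,I_b$ of $\mathbb R^d$.

We use an anticoncentration argument of Halász [1977], in the form given by Ferber, Jain, and Zhao [2022]. Let $\mathrm{Av}$ denote the limit of averages over $\xi\in[-R,R]^d$ as $R\to\infty$. For $w$ uniform in $\{-1,1\}^m$ and any $z\in\mathbb R^d$, Fourier inversion and Hölder's inequality give
$$\Pr\Big(\sum_iw_iv_i=z\Big)\le\prod_{l=1}^b\Big(\mathrm{Av}\prod_{i\in I_l}\cos^b\langle\xi,v_i\rangle\Big)^{1/b}=\Big(2^{-b}\binom b{b/2}\Big)^d\le b^{-d/2}.$$
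Here $b$ is even, and each average is the probability that $b$ randomly signed copies of each vector in a basis sum to zero.

Since $|S_m|\ge2^m/\sqrt{2m}$ and $m\le2d^28^dk^2$,
$$\frac{|Q|}{|S_m|}\le k^db^{-d/2}\sqrt{2m}\le2^{-d^2}\cdot2d\,2^{3d/2}k\le\frac12.$$
The last step uses $4d\le2^{3d/2}$ and $\log k\le d(d-3)$.

An obstruction is specified by $P=r(m+2k)$ real parameters. Its intersection with $n$ given worlds depends only on which of $nrk^2$ linear forms in these parameters vanish. The set of vanishing forms is determined by a basis chosen from among them, so there are at most $(nrk^2+1)^P$ such intersections. The complements of obstructions therefore have VC dimension $O(rm\log m)$.

The $\varepsilon$-net theorem [Haussler and Welzl 1987] says that, for a family of subsets of a finite set with VC dimension at most $v$, where $v\ge1$, some $O(v)$ points meet every member that contains at least half the set. So some set of $O(rm\log m)$ worlds is contained in no obstruction. Adding the worlds needed for G1 gives a generic space of size $k^22^{O(\sqrt{\log k})}$. Now apply Proposition A.1. ∎

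**Proof of Theorem 3.3(b):** Put
$$r=\lceil\sqrt{\log k}\,\rceil,\quad b=2^{r+1}k,\quad s=2rb,\quad m=2^{r+2}rs,\quad W=S_m.$$
Then $m\le k\,2^{O(\sqrt{\log k})}$, and G1 holds.

Let $x_1,\dots,x_r$ be $s$-separated, and let $v_1,\dots,v_m\in\mathbb R^r$ be the columns of the matrix with these rows. By $(*)$, the columns still affinely span $\mathbb R^r$ after any $s$ are deleted. So we can greedily choose $rb$ disjoint pairs of indices whose differences $v_i-v_{i'}$ form $b$ bases. Give opposite signs to the two coordinates in each pair, and fix balanced signs elsewhere. This shows that $(\langle x_j,w\rangle)_{j\le r}$ takes at least as many values on $W$ as there are subset sums of the differences.

It is a standard fact that a list of vectors has at least as many distinct subset sums as linearly independent sublists. To see this, remove a nonzero member $v$. Restoring $v$ adds at least one sum on each line parallel to $v$ that already contains a sum. So the number of sums is at least the number for the shorter list plus the number for its image modulo $v$. Independent sublists satisfy this recursion with equality.

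In our list, an independent sublist of size $j<r$ can be extended in at least $b(r-j)$ ways. So there are at least $b^r>k^{r+1}$ independent sublists of size $r$. Hence $W$ lies in no obstruction, and Proposition A.1 applies. ∎

### A.3 PROOF OF LEMMA 4.2

All implied constants in this subsection are absolute. Let $J=13\log K$, so that $J=O(\sqrt K)$. We construct random nonnegative integer-valued gambles $T_0=X_B,T_1,\dots,T_J$ such that the distribution of $T_j(w)$ depends only on $Y(w)$.

**The construction.** Put $c_j(w)=\lfloor\mathrm{Ex}\,T_j(w)\rfloor$ and $\tau_j=\max(K,2^{\lceil j/2\rceil})$. Take independent copies $T$ and $T'$ of $T_j$. At each world, let $\rho_j=\max(|T-c_j|,|T'-c_j|)$. Let $u$ be the least member of $\{1,2,4,\dots\}$ with $\rho_j\le\tau_ju$, and put
$$h=(\tau_j/K)\,u\min(u,\sqrt K).$$
This is a positive integer dividing $\tau_ju$. Round $T$ and $T'$ up to the grid $c_j+h\mathbb Z$, obtaining $\tilde T$ and $\tilde T'$. Let $T_{j+1}=\tilde T+\tilde T'$.

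The error $\eta_j=T_{j+1}-T-T'$ lies between $0$ and $2(h-1)$. If $u>1$, then $u<2\rho_j/\tau_j$. Hence
$$\eta_j\le\begin{cases}0&\text{if }u=1\text{ and }2^j\le K^2,\\ 4\cdot2^{j/2}/K&\text{if }u=1\text{ and }2^j>K^2,\\ \min\big(4\rho_j/\sqrt K,\ 8\rho_j^2/(K\tau_j)\big)&\text{if }u>1.\end{cases}\tag{8}$$

**The number of values.** By (8) and induction, $T_j\le2^j(1+2/\sqrt K)^j=O(2^j)$. So $u$ has $O(J)$ possible values. For fixed $u$ and $Y(w)$, each of $\tilde T$, $\tilde T'$, and $T_{j+1}$ has at most
$$4\tau_ju/h+1=4K/\min(u,\sqrt K)+1$$
possible values. Summing over $u$ and the two values of $Y$ gives $O(K+J\sqrt K)=O(K)$.

Thus, if $C$ is large enough, L2 and L3 give $E(T_{j+1})\ge E(T)+E(T')$. Writing $Z=2^{-J}T_J$, we obtain
$$\mathrm{Ex}\,\nu_E(B)\le\mathrm{Ex}\,E(Z).\tag{9}$$

**The fluctuations.** Fix a world. Write $\|\zeta\|_4=(\mathrm{Ex}\,\zeta^4)^{1/4}$ and $\beta_j=2^{-j/2}\|T_j-\mathrm{Ex}\,T_j\|_4$. Expanding the fourth power shows that the centered sum of $n$ independent copies of $\zeta$ has norm at most $3\sqrt n\,\|\zeta\|_4$.

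Unfolding the construction expresses $T_j$ as a sum of $2^j$ independent copies of $T_0$ plus, for each $i<j$, a sum of $2^{j-i-1}$ independent copies of $\eta_i$. We have $\|\rho_i\|_4\le2(1+\beta_i)2^{i/2}$, so (8) gives $\|\eta_i\|_4\le12(1+\beta_i)2^{i/2}/\sqrt K$. By the triangle inequality,
$$1+\beta_j\le4+\frac{36}{\sqrt K}\sum_{i<j}(1+\beta_i).$$
Hence $1+\beta_j\le4(1+36/\sqrt K)^j=O(1)$, and $\|\rho_j\|_4=O(2^{j/2})$.

**The mean error.** If $2^j\le K^2$, then $\eta_j=0$ unless $\rho_j>K$. So (8) gives $\eta_j\le8\rho_j^4/K^4$, and $\mathrm{Ex}\,\eta_j=O(4^j/K^4)$. If $2^j>K^2$, then (8) gives $\mathrm{Ex}\,\eta_j=O(2^{j/2}/K)$. Therefore, at every world,
$$\mathrm{Ex}\,Z-Y=\sum_{j<J}\frac{\mathrm{Ex}\,\eta_j}{2^{j+1}}=O\Big(\sum_{2^j\le K^2}\frac{2^j}{K^4}+\sum_{2^j>K^2}\frac{2^{-j/2}}K\Big)=O(K^{-2}).$$

Let $B'=\{w:Z(w)>\mathrm{Ex}\,Z(w)+K^{-2}\}$. The variance of $Z(w)$ is $O(2^{-J})=O(K^{-13})$. By Chebyshev's inequality, $\Pr(w\in B')=O(K^{-9})$, which is at most $K^{-8}$ for large $K$. Since $Z=O(1)$, a large enough $C$ gives $Z\le Y+CX_{B'}+C/K^2$. The right side is 4-valued, so the lemma follows from (9), L1, and L2. ∎
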